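# FDR Control with Data-Driven Rejection Regions: A Cube-Root Price for Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Alishahi, Ehyaei and Shojaie stated that the step-down Benjamini–Hochberg (BH) procedure controls the false discovery rate (FDR) when a rejection region for multivariate $z$-values is grown using the $z$-values already rejected. We show that this statement is false, and replace it by a theorem that is optimal in order. We first compute the exact worst-case FDR of every step-down procedure over such regions. For BH at level $q$ it is of order $q\log(1/q)$. We then construct critical values that control the FDR at level $q$ in finite samples, however the region is grown and wherever it is stopped. With $n$ hypotheses, they exceed the BH values beyond rank $O(n^{2/3})$. Up to rank $\rho n$, for any fixed $\rho<1$, they trail the asymptotically optimal rejection curve by $O(n^{1/3})$ ranks, and by only $O(1)$ ranks when a positive fraction of the hypotheses is rejected. Neither exponent can be improved. The guarantee requires only that the null $p$-values be independent of one another.

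## 1 Introduction

The false discovery rate of Benjamini and Hochberg [2] is the standard error criterion in large-scale testing. Suppose that $n_0=\pi_0n$ of $n$ hypotheses are null and $n_1=n-n_0$ are not. The BH procedure compares the $k$th smallest $p$-value with $qk/n$. Its FDR is at most $\pi_0q$ if the null $p$-values are independent of each other and of the non-null ones. Finner, Dickhaus and Roters [10] showed that the factor $\pi_0$ leaves room for the larger values
$$g(k)=\frac{qk}{n-(1-q)k},\tag{1}$$
which define the asymptotically optimal rejection curve. Gavrilov, Benjamini and Sarkar [12] obtained a finite-sample step-down version under independence.

When each hypothesis comes with a multivariate $z$-value, an ordering of $\mathbb R^d$ must be chosen as well. Chi [6] uses nested regions that are fixed in advance. BONuS [14] and AdaDetect [15] learn the ordering, and calibrate it with an additional sample from the null. Alishahi, Ehyaei and Shojaie [1] proposed a method that needs no such sample: enlarge the region gradually, guided by the $z$-values it already contains. Their main result [1, Theorem 3] states that step-down BH keeps the bound $\pi_0q$ for any such rule.

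The proof in [1] conditions on the non-null $z$-values and then treats the number of them in the region as a deterministic function of time. However, the region depends on the null $z$-values, and so does this number. What survives is that the null $p$-values are independent of each other. Under that assumption alone, Dwork, Su and Zhang [9] bounded a relaxed FDR up to a constant factor. Su [18] proved that BH has FDR at most $\pi_0q\{1+\log(1/(\pi_0q))\}$, so that control at level $0.1$ is obtained by running BH at level about $0.02$. Fischer, Xu and Ramdas [11] studied simultaneous and stopped versions of this bound, and Xu et al. [19] improved Su's procedure by a closure argument. Confidence envelopes [13, 16] also apply, but they must cover the fluctuations of the null count, which are of order $\sqrt k$ at rank $k$.

In this paper, we determine what adaptivity costs.

1. The worst-case FDR of a step-down procedure over data-driven regions equals the value of an optimal stopping problem (Theorem 2). In particular, [1, Theorem 3] fails, even in the Gaussian model simulated in [1] (Theorems 3 and 7).
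2. FDR control requires neither a constant factor nor a margin of $\sqrt k$ at large ranks. Our main result, Theorem 4, trails (1) by $O(n/k)$ ranks once $k\ge n^{2/3}$, and by $O(n^{1/3})$ ranks before that. It adapts to $\pi_0$, permits post hoc choice of the rejection set, and allows the non-null $p$-values to depend arbitrarily on the null ones.
3. These losses are of the smallest possible order (Theorem 6).

Section 2 treats the worst-case FDR. Section 3 gives the new critical values and Section 4 proves their optimality. Section 5 contains the Gaussian example, and Section 6 discusses the scope of the results.

## 2 An Exact FDR Formula for Step-Down Procedures

Let $z_1,\dots,z_n\in\mathbb R^d$. The null $z$-values are i.i.d. from a known atomless law $F_0$ and are independent of the non-null $z$-values.

### 2.1 Data-Driven Rejection Regions

**Definition 1.** A *search* proceeds in rounds. A round starts from an explored set $D$ with $F_0(D)=T$, where initially $D=\emptyset$.

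1. As a measurable function of the pairs $(i,z_i)$ with $z_i\in D$, choose a score $\phi:D^c\to[T,1]$ with $F_0\{x\notin D:\phi(x)\le t\}=t-T$ for $T\le t\le1$.
2. Let $T'=\min\{\phi(z_i):z_i\notin D\}$, and put $\mathcal R_t=D\cup\{\phi\le t\}$ for $T\le t<T'$.
3. Set $p_i=T'$ for each $i$ attaining the minimum, and start the next round from $D\cup\{\phi\le T'\}$.

Once all $z$-values have been found, the regions are continued with any admissible score.

Thus $F_0(\mathcal R_t)=t$, and $p_i$ is the time at which $z_i$ enters the region. The $\mathcal R_t$ are increasing stopping sets as in [1, Definition 1]. Read literally, that definition also allows one to add the null set $\{z_1,\dots,z_n\}$ to every region. Definition 1 excludes this unintended case.

The following lemma is a form of the strong Markov property for stopping sets. A similar property underlies [5].

**Lemma 1.** *For any search, the null $p$-values are i.i.d. uniform. Let $\mathcal G_t$ be generated by the non-null $z$-values and the pairs $(i,z_i)$ with $p_i\le t$. Given $\mathcal G_t$, the null $p$-values exceeding $t$ are i.i.d. uniform on $(t,1]$.*

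*Proof.* Condition on the non-null $z$-values. Suppose that at the start of a round the unseen nulls are, given the past, i.i.d. from $F_0(\cdot\mid D^c)$. Run the round until $s=T'\wedge t$. All that is learned about the nulls still unseen is that their scores exceed $s$. They are therefore i.i.d. from $F_0$ conditioned on the unexplored set. So this property holds at the start of every round and at every fixed time.

From any such state, we claim that the unseen null $p$-values are i.i.d. uniform on $(T,1]$. Their current scores have this law. Given the outcome of the round, the remaining nulls have scores that are i.i.d. uniform on $(T',1]$. By induction on the number of unseen $z$-values, their $p$-values have the same conditional law. A null found in the round has $p$-value equal to its score. Hence the vector of null $p$-values has the same law as the vector of null scores. ∎

### 2.2 The Worst Case

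Let $a(t)$ and $b(t)$ count the null and non-null $p$-values in $[0,t]$. Take critical values $0=c_0\le c_1\le\dots\le c_n=c_{n+1}<1$. The step-down procedure rejects the $R$ smallest $p$-values, where
$$R=\min\{k\ge0:a(c_{k+1})+b(c_{k+1})\le k\}.$$
Exactly $R$ $p$-values are at most $c_{R+1}$.

Let $U_{(1)}<\dots<U_{(n_0)}$ be the ordered null $p$-values. For $0\le m\le n_1$, define
$$V_m=\max\{v\le n_0:U_{(i)}\le c_{m+i}\text{ for all }i\le v\},\qquad Y_m=\frac{V_m}{V_m+m},$$
with $0/0=0$. Then $Y_m$ is the false discovery proportion (FDP) that results when $m$ non-null $p$-values are $0$ and the others are $1$.

**Theorem 2.** *The sequence $(V_m)$ is a Markov chain. The largest FDR of the step-down procedure, over all searches and all laws of the non-null $z$-values, is*
$$W_{n_0,n_1}(c)=\max_M\mathbb E\,Y_M,$$
*where $M\le n_1$ ranges over stopping times of the chain. Equivalently, $W_{n_0,n_1}(c)=\mathbb E\,w_0(V_0)$, where*
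$$w_{n_1}(v)=\frac v{v+n_1},\qquad w_m(v)=\max\Big\{\frac v{v+m},\ \mathbb E[w_{m+1}(V_{m+1})\mid V_m=v]\Big\}.\tag2$$

This is a problem of stopping an average, of the type introduced by Chow and Robbins [7].

*Proof.* The number $K_m=m+V_m$ is the least $k$ with $m+a(c_{k+1})\le k$, and it is strictly increasing in $m$. The times $t_m=c_{K_m+1}$ are $(\mathcal G_t)$-stopping times with finitely many values, and $a(t_m)=V_m$. Moreover, $V_{m+1}$ is a function of $V_m$ and the null $p$-values above $t_m$. By Lemma 1, $(V_m)$ is Markov with respect to $(\mathcal G_{t_m})$, and its law does not depend on the search.

Let $M=b(c_{R+1})$ be the number of rejected non-nulls. For $k<R$ we have $M+a(c_{k+1})>k$, with equality at $k=R$. So $R=K_M$, and the FDP is $Y_M$. If $m<M$, then $K_m<R$, which gives $b(t_m)>m$. Therefore $M=\min\{m:b(t_m)\le m\}$ is a $(\mathcal G_{t_m})$-stopping time. Since $w_m(V_m)$ is a supermartingale that dominates $Y_m$, the FDR is at most $\mathbb E\,w_0(V_0)$.

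To attain the bound, let the non-null $z$-values be distinct constants $x_1,\dots,x_{n_1}$. Away from these points, use one fixed score in all rounds. Call $(m,v)$ a continuation state if $w_m(v)>v/(v+m)$. Suppose a round starts at time $T\le c_{m+v+1}$, with $x_1,\dots,x_m$ and $v$ nulls found, and that $(m,v)$ is a continuation state. Then give $x_{m+1}$ the score $c_{m+v+1}$. In all other cases, give an unseen $x_j$ the score $1$.

Once $x_m$ has entered at time $t_{m-1}$ (or from the start, if $m=0$), each further null $U_{(v+1)}$ with $v<V_m$ almost surely arrives before $c_{m+v+1}$. So $x_{m+1}$ enters at time $t_m$ if $(m,V_m)$ is a continuation state, and otherwise the procedure stops. Hence $M$ is the optimal stopping time for (2). ∎

**Theorem 3.**

1. *We have $W_{1,n-1}(c)=\sum_{k=1}^n(c_k-c_{k-1})/k$. The bound $\mathrm{FDR}\le\pi_0q$ holds for all searches, all $n_0$ and all non-null laws if and only if this sum is at most $q/n$.*
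2. *Let $c_k=qk/n$ and $x=\pi_0q>0$. If $n_1\ge1/x$, then*
$$x\{\log(1/x)-1\}\le W_{n_0,n_1}(c)\le x\{\log(1/x)+1\}.$$

*Proof.* 1. If $n_0=1$, then $V_m=\mathbf 1\{U_{(1)}\le c_{m+1}\}$, and it is optimal to stop as soon as $V_m=1$. This gives the formula and the necessity of the condition. Sufficiency is the argument of [3, 4]: a null with $p$-value in $(c_{k-1},c_k]$ contributes at most $1/k$ to the FDP.

2. Stop at the first $m$ with $V_m\ge1$, or at $n_1$. If $U_{(1)}\in(c_{j-1},c_j]$ with $j\le1/x$, the FDP is at least $1/j$. This event has probability at least $x(1-c_j)^{n_0-1}\ge x(1-jx)$. Summing over $j\le1/x$ gives the lower bound. The upper bound is due to Su [18, Theorem 3 and the remark after it]. It applies whenever the null $p$-values are i.i.d. uniform and every rejected $p$-value is at most $qR/n$. ∎

The device of stopping at the first null is also Su's. What is new in Theorem 3 is that a search produces this effect from independent $z$-values. By part 1, the bound $\pi_0q$ claimed in [1] is available only under the Benjamini–Yekutieli type of correction used for arbitrary dependence. We therefore aim for the bound $q$.

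The threshold in [1] is written as $\inf\{t:a(t)+b(t)\le nt/q\}$. This is zero unless $\mathcal R_0$ contains a $z$-value, so we have read it as the usual step-down rule. The literal rule fails too. Take $n_0=1$, and let $x_j$ enter at time $(j-1)q/n$ as long as the null is unseen. The FDR is then $\pi_0q\sum_{k=2}^n1/k$, which exceeds $\pi_0q$ for $n\ge4$.

## 3 FDR Control for Data-Driven Rejection Regions

Fix $q,\rho\in(0,1)$, and let $\kappa=n^{2/3}$ and $L_k=\log(e\kappa/k)$. For real $k\ge1$, define
$$\delta(k)=\begin{cases}\max\{\sqrt{L_k/k},\,L_k/k\},&k\le\kappa,\\[2pt] n/k^2,&k\ge\kappa,\end{cases}\qquad\psi(k)=\min\Big\{k,\frac{k+\rho n}2\Big\}.$$
The function $\delta$ is continuous and decreasing, with $\delta(\kappa)=n^{-1/3}$. Our critical values are
$$c_k=\frac{qk}{n-(1-q)\psi(k)}\,e^{-A\delta(k)}.\tag3$$
For $k\le\rho n$ they equal $g(k)e^{-A\delta(k)}$. As in [10], the curve is modified at the top because $g(n)=1$.

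Following [4], call $S\subset\{1,\dots,n\}$ *self-consistent* if $p_i\le c_{|S|}$ for all $i\in S$. The step-down and step-up rejection sets are both self-consistent.

**Theorem 4.** *There is a constant $A_0=A_0(q,\rho)\ge1$ such that the following holds for all $A\ge A_0$ and all $n$. Suppose that the null $p$-values are independent, with $\mathbb P(p_i\le t)\le t$ for all $t$. The non-null $p$-values may depend on them arbitrarily. Then the critical values (3) satisfy*
$$\mathbb E\Big[\max_{S\text{ self-consistent}}\mathrm{FDP}(S)\Big]\le q.\tag4$$
*In particular, for every search, any rule that reports a self-consistent set has FDR at most $q$.*

We record two consequences before giving the proof.

First, for $k\le\rho n$ we have $c_k\ge g(ke^{-A\delta(k)})$. So (3) trails the optimal curve by at most $Ak\delta(k)$ ranks. This is never more than $2An^{1/3}$, and it equals $An/k$ for $k\ge\kappa$.

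Second, since $\psi(k)\ge k/2$,
$$c_k\ge qk/n\quad\text{for all }k\ge k_*:=\{2A/(1-q)\}^{1/3}n^{2/3}.$$
The procedure of [1] is therefore repaired by keeping its rejections when there are at least $k_*$ of them, and otherwise keeping their largest self-consistent subset. When the number of rejections is of order $n$, nothing is lost, and one may go on to the larger threshold allowed by (3).

The idea of the proof is that the expected FDP increases along the curve (1) until the non-nulls run out. Stopping $j$ ranks before a final rank $K$ gains about $\sqrt j/K$ from fluctuations, but loses about $j/n$ in the mean. The net gain is at most of order $n/K^2$.

*Proof of Theorem 4.* The last assertion follows from (4) and Lemma 1. By a coupling that lowers the null $p$-values, we may assume that they are i.i.d. uniform. We also assume $n_0\ge1$.

Below, $C$ and $\beta$ denote large and small positive constants that may change from line to line. They depend only on $q$ and $\rho$, and not on $A$.

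The left side of (4) is nonincreasing in $A$. It suffices to find one $A\ge32/q$ that works for all large $n$. Indeed, $A$ can then be increased until $nc_n\le q$ for the finitely many remaining $n$. We may thus assume that $An^{-1/3}$ is as small as we wish.

*Step 1: a largest possible rank.* Let $m=\max\{n_1,\lceil2\kappa\rceil\}$, and use (3) for all $k\le n_0+m\le n+3\kappa$. Put $\rho'=(2+\rho)/3$. For large $n$, these $k$ satisfy $\psi(k)\le\rho'n$ and $c_k<1$. Define
$$K=\max\{k\le n_0+m:m+a(c_k)\ge k\},\qquad X_k=a(c_k)/k.$$
Then $m\le K\le2n$. By maximality $a(c_K)=K-m$, so $X_K=1-m/K$. A self-consistent set of size $k\ge1$ has $k\le K$ and FDP at most $X_k$.

The event $\{K=k\}$ is determined by the null $p$-values above $c_k$. Hence, given $K$, the $K-m$ nulls below $c_K$ are i.i.d. uniform on $[0,c_K]$. Also, $a(t)/t$ is a reverse martingale, as in [17]. By optional stopping, $y=a(c_K)/(n_0c_K)-1$ satisfies
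$$\mathbb Ey=0,\qquad\mathbb Ey^2\le1/(n_0c_m).\tag5$$

Let $\alpha=\max\{X_K,q/2\}$. Lemma 5 below gives
$$\mathbb E\max_{k\le K}X_k\le\mathbb E\alpha+C\delta(m).\tag6$$
Since $c_K/K\le1/n$, we have $X_K\le\pi_0(1+y)$. If $\pi_0\le q/4$, then $\mathbb E\alpha\le3q/4$, and (4) follows for large $n$. From now on let $\pi_0>q/4$, so that $\mathbb Ey^2\le C/m\le C\delta(m)$.

*Step 2: an inequality at rank $K$.* Put $\xi=X_K/q-1$ and
$$\theta=g(\psi(K)),\qquad\theta_0=g\big(\min\{\psi(m/(1-q)),\rho'n\}\big).$$
Both are at most $g(\rho'n)$, which is a constant smaller than $1$.

We have $n_0\le(n-m)e^{C\delta(m)}$. This is immediate if $m=n_1$, and otherwise follows from $m\le3\kappa$. Moreover,
$$n-m=n-(1-X_K)K\le n-(1-X_K)\psi(K)=\{n-(1-q)\psi(K)\}(1+\theta\xi).$$
Let $\eta=(1-q)^2A\delta(m)/8$, and take $A$ so large that $n_0\le(n-m)e^\eta$. Substituting in $X_K=(1+y)n_0c_K/K$ gives
$$1+\Gamma\le(1+y)e^{\eta-A\delta(K)},\qquad\text{where }\Gamma=\frac{(1-\theta)\xi}{1+\theta\xi}.\tag7$$
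Note that $\Gamma$ has the sign of $\xi$, that $|\Gamma|\ge\beta|\xi|$, and that $\eta$ is as small as we wish.

*Step 3: linearization.* We claim that, pointwise,
$$\frac\alpha q-1\le\frac y{1-\theta_0}-\frac\eta2+Cy^2.\tag8$$
If $X_K\le q/2$, the left side is $-1/2$, and (8) holds for large $C$ by minimizing the right side over $y$. If $X_K>(1+q)/2$, then (7) forces $y\ge\beta$. As the left side is at most $1/q$, (8) again holds for large $C$.

In the remaining case, $\alpha/q-1=\xi$ and $K\le2m/(1-q)$. Thus $A\delta(K)\ge2\eta$, and (7) gives
$$\Gamma\le y':=(1+y)e^{-\eta}-1.$$
From $K=m/(1-X_K)$ we get $|K-m/(1-q)|\le Cm|\xi|$. Since $g'\le1/(qn)$ on $[0,n]$, it follows that $|\theta-\theta_0|\le C|\xi|$. Therefore
$$|\Gamma-(1-\theta_0)\xi|\le C\xi^2.$$

Either $(1-\theta_0)\xi\le y'$, or $y'$ lies between $\Gamma$ and $(1-\theta_0)\xi$. In the second case $|\xi|\le C|y'|$. So in both cases
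$$(1-\theta_0)\xi\le y'+Cy'^2\le y-\eta+C(y^2+\eta^2).$$
This proves (8) for small $\eta$.

Combining (5), (6) and (8), we obtain
$$\mathbb E\max_{k\le K}X_k\le q-\frac{q(1-q)^2}{16}A\delta(m)+C\delta(m),$$
which is at most $q$ when $A$ is large. It remains to establish the lemma used in (6). ∎

**Lemma 5.** *In the setting of Step 1, if $A\ge32/q$ and $An^{-1/3}\le1$, then*
$$\mathbb E\Big[\max_{1\le k\le K}(X_k-\alpha)_+\,\Big|\,K\Big]\le Cn/K^2.$$

*Proof.* Condition on $K$ and put $V=K-m$. Let $B(t)$ count how many of $V$ i.i.d. uniform variables lie in $[0,t]$. We may write $a(c_k)=B(s_k)$, where $s_k=c_k/c_K=(k/K)e^{-\lambda_k}$ and
$$\lambda_k=A\{\delta(k)-\delta(K)\}+\log\frac{n-(1-q)\psi(k)}{n-(1-q)\psi(K)}.$$
The logarithm lies between $(1-q)(K-k)/(2n)$ and $C(K-k)/n$. Set $j_0=(2n/K)^2\ge1$.

*Ranks $K/2\le k\le K$.* The process $N_k=\{B(s_k)/s_k-V\}/K$ is a reverse martingale with $N_K=0$, and $X_k=e^{-\lambda_k}(N_k+X_K)$. Hence
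$$(X_k-\alpha)_+\le(N_k-\alpha\lambda_k)_+\le\big(N_k-\beta(K-k)/n\big)_+.$$
Here $k\ge\kappa$, so $A\{\delta(k)-\delta(K)\}\le2(K-k)/K$. It follows that $\log(1/s_k)\le C(K-k)/K$. Thus $s_k\ge\beta$ and $\operatorname{Var}B(s_k)\le C(K-k)$.

A binomial variable with variance $\sigma^2$ has fourth central moment at most $\sigma^2+3\sigma^4$. Let $N_j^*$ be the maximum of $|N_k|$ over the ranks $k\ge K/2$ with $K-k\le j$. Doob's inequality gives $\mathbb E(N_j^*)^4\le Cj^2/K^4$ for $j\ge1$.

Split the values of $K-k$ dyadically above $j_0$, and use $(u-w)_+\le u^4/w^3$ for $w>0$. These ranks then contribute at most
$$\mathbb EN^*_{j_0}+\sum_{i\ge0}\frac{\mathbb E(N^*_{2^{i+1}j_0})^4}{(\beta2^ij_0/n)^3}\le\frac{C\sqrt{j_0}}K+\frac{Cn^3}{j_0K^4}\le\frac{Cn}{K^2}.$$

*Ranks $k\le K/2$.* Cover them by blocks $(l/2,l]$, where $l=K/2,K/4,\dots$ and $l\ge1$. Since $\delta(K)=\delta(K/2)/4$, on such a block
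$$\lambda_k\ge\lambda:=\tfrac34A\delta(l)+(1-q)K/(4n).$$
So $X_k\le B(ke^{-\lambda}/K)/k$, and the right side is a reverse martingale in real $k\in[l/2,l]$. Apply Doob's inequality to its exponential with parameter $\lambda l/2$, using $\mathbb Ee^{\lambda B(t)}\le\exp\{Vt(e^\lambda-1)\}$ and $V\le\alpha K$. With $I(\lambda)=\lambda-1+e^{-\lambda}$, this gives
$$\mathbb P\Big(\max_{l/2<k\le l}X_k\ge\alpha+u\Big)\le\exp\Big\{-\frac l2\big(\alpha I(\lambda)+\lambda u\big)\Big\}.$$
Integrating over $u>0$, the block contributes at most $2(l\lambda)^{-1}e^{-qlI(\lambda)/4}$.

The function $I$ is convex with $I(0)=0$, and $I(u)\ge\frac13\min(u,u^2)$. Therefore
$$I(\lambda)\ge\tfrac14A\min\{\delta(l),\delta(l)^2\}+\beta/j_0.$$
For $l\le\kappa$ the minimum equals $L_l/l$. As $A\ge32/q$, we get
$$e^{-qlI(\lambda)/4}\le(l/\kappa)^2e^{-\beta l/j_0}.$$
This also holds for $l>\kappa$, where $(l/\kappa)^2\ge1$. Finally, $1/\lambda\le Cn/K$. Summing over the dyadic values of $l$, these ranks contribute at most
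$$\frac{Cn}{K\kappa^2}\sum_l l\,e^{-\beta l/j_0}\le\frac{Cnj_0}{K\kappa^2}\le\frac{Cn}{K^2}\cdot\frac\kappa K\le\frac{Cn}{K^2},$$
where we used $n^2=\kappa^3$. ∎

## 4 Optimality of the Critical Values

For arbitrary critical values $c$, measure the loss relative to (1) by
$$\varepsilon_k=\Big(\log\frac{g(k)}{c_k}\Big)_+,\qquad\bar\varepsilon(m)=\max\Big\{\varepsilon_k:\frac m2\le k\le\frac{2m}{1-q}\Big\}.$$
For (3), we have $\varepsilon_k=A\delta(k)$ when $k\le\rho n$. Call $c$ *search-valid* if its step-down procedure has FDR at most $q$ for all searches, all $n_0$ and all non-null laws.

**Theorem 6.** *There are $\beta>0$ and integers $\Lambda,m_0$, depending only on $q$, such that the following hold for all large $n$.*

1. *If $c$ is search-valid, then $\max\{\bar\varepsilon(m),\bar\varepsilon(\Lambda m)\}\ge(\Lambda m)^{-1/2}$ for $m_0\le m\le\kappa/\Lambda$.*
2. *If $c$ is search-valid and $\bar\varepsilon(\lfloor\kappa\rfloor)\le A'n^{-1/3}$, then $\bar\varepsilon(m)\ge\beta\delta(m)$ for $m_0\le m\le\beta'\kappa$. Here $\beta'>0$ depends only on $q$ and $A'$.*
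3. *If $c$ satisfies (4) whenever the null $p$-values are i.i.d. uniform, then $\bar\varepsilon(m)\ge\beta\delta(m)$ for $\kappa\le m\le\beta n$.*

Part 1 with $m=\lfloor\kappa/\Lambda\rfloor$, together with Theorem 4, gives the price of adaptivity:
$$\inf_{c\text{ search-valid}}\ \max_{k\le\rho n}k\varepsilon_k\asymp n^{1/3}.$$

The BH values have $\varepsilon_k\le2k/n$ for $k\le n/2$. By part 1, a search-valid sequence can therefore dominate them at all ranks beyond $k_*$ only if $k_*$ is at least of order $n^{2/3}$. Parts 2 and 3 show that both branches of $\delta$ have the right order for Theorem 4, including the logarithm.

*Proof of Theorem 6.* Constants now depend only on $q$. Let $h(u)=\min(u,u^2)$. We first prove that, for search-valid $c$ and integers $m_0\le m\le m'\le\kappa$,
$$\beta m^{-1/2}\exp\{-Cm\,h(\bar\varepsilon(m))\}\le\bar\varepsilon(m')+3m'^{-1/2}.\tag9$$
We may assume that both losses are finite. Take $n_1=m'$, so that $1-\pi_0\le m'^{-1/2}$. In Theorem 2, stop at $m$ if $Y_m>q$, and at $m'$ otherwise. Search-validity gives
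$$\mathbb E(Y_m-q)_+\le\mathbb E(q-Y_{m'})_+.\tag{10}$$

*The right side of (10).* Let $s'=e^{-\bar\varepsilon(m')}q/n$. If $Y_{m'}<q$, then $k=K_{m'}$ lies in $[m',m'/(1-q)]$, and $Y_{m'}\ge a(s'k)/k$. The reverse martingale $a(s'k)/k$, for $m'\le k\le n$, has mean $n_0s'\ge q-\bar\varepsilon(m')-m'^{-1/2}$ and variance at most $1/m'$. By Doob's $L^2$ inequality,
$$\mathbb E(q-Y_{m'})_+\le\bar\varepsilon(m')+3m'^{-1/2}.$$

*The left side of (10).* Let $s=e^{-\bar\varepsilon(m)}q/n$, $v=\lceil qm/(1-q)+\sqrt m\rceil$ and $t=s(m+v)$. For large $m_0$ and $n$, we have $m+v\le2m/(1-q)$ and $v\le n_0/2$. The event $\{V_m\ge v\}$ implies $Y_m-q\ge\beta m^{-1/2}$. It occurs if $U_{(i)}\le s(m+i)$ for all $i\le v$.

Daniels' identity [8] states that the order statistics of $v$ i.i.d. uniform variables satisfy $E_{(j)}>\gamma j/v$ for all $j$ with probability $1-\gamma$, for $0\le\gamma\le1$. Given $a(t)\ge v$, select by index $v$ of the null $p$-values $U$ in $[0,t]$. Apply the identity to the variables $1-U/t$ with $\gamma=v/(m+v)$. This yields
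$$\mathbb P(V_m\ge v)\ge\tfrac12(1-q)\,\mathbb P(a(t)\ge v).$$

Since $q(m+v)\ge v-\sqrt m-1$, we have $n_0t\ge\nu:=ve^{-u}$, where $u=\bar\varepsilon(m)+Cm^{-1/2}$. The Kullback–Leibler divergence of $\mathrm{Bin}(n_0,v/n_0)$ from $\mathrm{Bin}(n_0,\nu/n_0)$ is
$$\mathrm{KL}=vu+(n_0-v)\log\frac{n_0-v}{n_0-\nu}\le vI(u)+\frac{(v-\nu)^2}{n_0-\nu}\le2v\,h(u).$$
The first of these laws has integer mean $v$, and hence median $v$. The data processing inequality then gives $\mathbb P(a(t)\ge v)\ge\frac14e^{-2\mathrm{KL}}$. As $h(u)\le4h(\bar\varepsilon(m))+C/m$, this proves (9).

*Part 1.* If the claim fails, (9) with $m'=\Lambda m$ gives $\beta e^{-C}\le4\Lambda^{-1/2}$. This is false for large $\Lambda$.

*Part 2.* With $m'=\lfloor\kappa\rfloor$, (9) gives
$$Cm\,h(\bar\varepsilon(m))\ge\tfrac12\log(\kappa/m)-\log\{(A'+6)/\beta\}\ge L_m/4$$
when $m/\kappa$ is small enough. Since $h(\delta(m))=L_m/m$, the claim follows.

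*Part 3.* Let $\varepsilon=\bar\varepsilon(m)$. We may assume $\varepsilon\le\delta(m)\le n^{-1/3}$, and that $m/n$ is as small as we wish. Take $n_1=m$, with all non-null $p$-values equal to zero.

Lowering the critical values preserves (4). With $k_2=\lfloor2m/(1-q)\rfloor$, we may thus assume that $c_k=e^{-\varepsilon}g(k\wedge k_2)$ for $k\ge m/2$, and $c_k=0$ otherwise. Define $K$, $X_k$, $y$ and $\xi$ as in Section 3, using this $m$. Then $\mathbb Ey=0$ and $\mathbb Ey^2\le C/m$.

Suppose $k\le K$ and $X_K\le X_k\le1$. Since $X_K\ge1-m/k$, we have $0\le k-a(c_k)\le m$. So the nulls below $c_k$, together with $k-a(c_k)$ non-nulls, form a self-consistent set with FDP $X_k$. We bound $\mathbb EX_K$ from below, and then the gain from one such $k$.

We have $1+\xi=(1+y)n_0c_K/(qK)$. The factor $n_0c_K/(qK)$ is close to $1$ if $K\le k_2$. If $K>k_2$, it is smaller than its value at $k_2$, and $X_K>(1+q)/2$. Hence the event
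$$\mathcal E=\{q/2\le X_K\le(1+q)/2\}\subset\{K\le k_2\}$$
can fail only if $|y|\ge\beta$. In particular, $\mathbb P(\mathcal E)\ge1/2$.

Put $\theta_0=g(m/(1-q))\le1/2$. On $\{K\le k_2\}$, with $\theta=g(K)$, the computation in Step 2 gives
$$(1+y)e^{-\varepsilon}-1=\frac{(1-\theta)\xi}{1+\theta\xi}\le(1-\theta_0)\xi.$$
The inequality holds because $\theta-\theta_0$ has the sign of $\xi$. On $\{K>k_2\}$ we have $\xi>0$ and $y\ge\beta$, so the left side is at most $(1-\theta_0)\xi+Cy^2$. Taking expectations,
$$\mathbb EX_K\ge q-2\varepsilon-C/m.\tag{11}$$

Let $j=\lceil\gamma(n/m)^2\rceil$ for a small constant $\gamma$. When $m/n$ is small, $j\le2\gamma(n/m)^2\le m/4$. Given $K$, on $\mathcal E$, the count $J=a(c_K)-a(c_{K-j})$ is binomial with $KX_K$ trials and success probability
$$\frac jK\cdot\frac n{n-(1-q)(K-j)}\le\frac12.$$
So $\mathbb E[J\mid K]\le jX_K+Cjm/n$, and its variance $\sigma^2$ is at least $qj/4$. Its fourth central moment is at most $C\sigma^4$. By Hölder's inequality, its mean absolute deviation is at least $\beta\sqrt j$, and half of this comes from each side of the mean.

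Now $X_{K-j}\le1$ and $X_{K-j}-X_K=(jX_K-J)/(K-j)$. On $\mathcal E$, for small $\gamma$, we obtain
$$\mathbb E[(X_{K-j}-X_K)_+\mid K]\ge\frac{\beta\sqrt j-Cjm/n}{k_2}\ge\frac{\beta n}{m^2}.$$
Together with (4) and (11), this gives $2\varepsilon\ge\beta n/m^2-C/m$. The claim follows when $m/n$ is small. ∎

## 5 A Gaussian Example

The extremal search in Theorem 2 uses point masses. The failure of BH also occurs in a fixed smooth model, with simple regions.

**Theorem 7.** *Let the hypotheses be independently null with probability $\pi_0\in(0,1)$. Given the labels, let the $z$-values be independent, with law $F_0=N(0,I_d)$ under the null and $F_1=N(\mu,I_d)$ otherwise, where $\mu\ne0$ is fixed. Put $x=\pi_0q$. There are searches whose regions are unions of two half-spaces, and for which step-down BH satisfies*
$$\liminf_{n\to\infty}\mathrm{FDR}\ge(e^x-1)\log\frac1{1-e^{-x}}.$$

The first simulation model of [1] has $\pi_0=0.8$ and $q=0.1$. There the right side exceeds $0.21$, whereas [1, Theorem 3] would give $0.08$.

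*Proof.* Call $\{\mu^\top z\ge u\}$ an upper half-space and $\{\mu^\top z\le u\}$ a lower half-space. The likelihood ratio tends to infinity in the upper tail and to zero in the lower tail. We can therefore choose:

- upper half-spaces $G_n^+$ with $\eta_n=F_0(G_n^+)=o(1/n)$ and $nF_1(G_n^+)\to\infty$;
- integers $k_n\to\infty$ and lower half-spaces $G_n^-$ with $F_0(G_n^-)=qk_n/n$ and $nF_1(G_n^-)\to0$.

Fix $\ell$. At step $j=1,\dots,\ell$, grow the lower half-space until its null mass is $jq/n-\eta_n$, and then grow the upper half-space until one more $z$-value enters. As soon as a $z$-value appears in the lower half-space, or after step $\ell$, grow only the lower half-space.

With probability tending to one, $G_n^+$ contains no null and at least $\ell$ non-nulls, while $G_n^-$ contains no non-null and fewer than $k_n-\ell$ nulls. On this event BH stops before rank $k_n$.

Suppose the first $z$-value in the lower half-space appears at step $j$. Then BH rejects exactly $j-1$ non-nulls and at least one null, so the FDP is at least $1/j$. The probability of this case tends to $(e^x-1)e^{-xj}$. Sum over $j\le\ell$, and let $\ell$ tend to infinity slowly with $n$. ∎

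## 6 Discussion

Growing a rejection region from past rejections keeps the null $p$-values independent, but it lets the analyst stop when the FDP is high. This invalidates step-down BH. The damage is confined to outcomes with $O(n^{2/3})$ rejections, and the smallest correction to the optimal curve that removes it is of order $n^{1/3}$ ranks. Since Theorem 4 uses only independence among the nulls, it also applies to ordinary $p$-values in the setting of [9].

The results have some limits. We have not given a numerical value for $A_0$, although recursion (2) decides exactly whether a given $A$ suffices for the step-down procedure at given $n$ and $q$. The lower bounds concern deterministic critical values, and do not restrict methods that use additional null samples [14, 15]. Beyond rank $n^{2/3}$, our lower bound is for the simultaneous guarantee (4); a step-down procedure driven by a search may need a smaller correction there. Finally, our counterexamples refute the general theorem of [1], but they do not decide whether the particular kernel algorithm in that paper controls the FDR.
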